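# The range of similarity scores between graph vertices: Applications to ranking

Claude

*Autonomous unpublished manuscript*

**Abstract.** The similarity matrix of Blondel, Gajardo, Heymans, Senellart and Van Dooren scores the vertices of a directed graph $G_B$ against each vertex of a structure graph $G_A$. We ask which scores can be obtained when $G_B$ is fixed and $G_A$ is free. Call a score vector *stable* if its direction does not depend on the positive matrix that starts the defining iteration. When $G_B$ is connected and non-bipartite, we show that the stable score vectors fill a convex cone, up to scaling and closure. We then restrict these vectors to $d$ chosen vertices. A closed cone with non-empty interior in $\mathbb R^d_+$ arises in this way if and only if it is convex and its interior integer points are recursively enumerable. It follows that the suprema of the ratios between the stable scores of two vertices are exactly the positive left-computable reals and $\infty$. It also follows that no algorithm decides whether some structure graph ranks one given vertex above another.

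## 1. Choosing the structure graph

Kleinberg's method [11] ranks web pages according to their quality as hubs or as authorities. Blondel et al. [2] observed that this amounts to comparing the web with the graph $hub\longrightarrow authority$, and that any other *structure graph* can take its place. For the extraction of synonyms they used the *central score*, which belongs to the middle vertex of $1\longrightarrow2\longrightarrow3$. The structure graph is thus a parameter left to the user, and one would like to know how much of the ranking it controls.

Consider the graph on two vertices whose adjacency matrix is
$$
B=\begin{bmatrix}2&2\\0&3\end{bmatrix}. \tag{1}
$$
The ratio $s_1/s_2$ is $0.920$ for the hub score, $0.380$ for the authority score and $0.618$ for the central score. All three put vertex 2 first. We shall see that other structure graphs give vertex 1 almost twice the score of vertex 2, and that none gives it more than twice.

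To state the general question, let $G_A$ and $G_B$ be directed graphs with at least one edge each. Loops and multiple edges are allowed, and the adjacency matrices are $A$ and $B$. Starting from a positive matrix $Z_0$, let
$$
Z_{k+1}=\frac{BZ_kA^T+B^TZ_kA}{\|BZ_kA^T+B^TZ_kA\|_F}.
$$
The linear map in the numerator has matrix $M=A\otimes B+A^T\otimes B^T$. By [2, Sections 2 and 3], the even iterates converge to the normalized orthogonal projection $Z_{even}(Z_0)$ of $Z_0$ on the dominant eigenspace of $M^2$. The *similarity matrix* is $\mathbf S=Z_{even}(\mathbf 1)$, where $\mathbf 1$ denotes a matrix or vector of ones.

A *score vector* of $G_B$ is a non-zero column of $\mathbf S$, for some $G_A$. It is *stable* if, for every $Z_0>0$, the same column of $Z_{even}(Z_0)$ is a positive multiple of it. Stability holds whenever the dominant eigenvalue of $M^2$ is simple. It also holds for hubs and authorities when the dominant eigenvalue of $BB^T$ is simple.

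Our question is: *which score vectors does a given graph have?* We answer it for stable score vectors of graphs that are connected and non-bipartite when directions are ignored. Their positive multiples are dense in a convex cone, the *score cone* (Theorem 2). The linear equations satisfied by this cone are easy to find (Theorem 3). Its linear inequalities, on the other hand, are as general as they could be. On a chosen set of vertices, every cone with non-empty interior occurs, subject only to convexity and enumerability (Theorem 5, our main result). The scores of three vertices can, for instance, fill a circular cone.

Later work on the similarity matrix has treated colored graphs [16] and low-rank computation [4]. We know of no study of its range. The closest results concern products of freely chosen non-negative matrices. Threshold questions for such products are undecidable (see [12] for proofs and history), even with a large gap [6]. Chistikov, Kiefer, Murawski and Purser [5] proved that the supremum of a ratio of two entries can be neither tested for finiteness nor approximated.

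These results do not apply here, because our two matrices are $B$ and $B^T$, so every edge introduced by a construction can also be followed backward. Restrictions on the matrices can change the answer: for orthogonal matrices, strict threshold questions are decidable [3]. We obtain undecidability with a gap for a matrix and its transpose, and we also identify the suprema and the cones that occur. Characterizations by computability are known for other objects, notably entropies of shifts of finite type [8]; see also [17] on linear images of entropy and rank cones.

Section 2 relates scores to walks and constructs some graphs that count. Section 3 describes the score cone. Section 4 contains the main construction, and Section 5 applies it to the ranking of two vertices.

## 2. Walks and products of matrices

We use words in the letters $f$ (forward) and $b$ (backward). For a square matrix $C$, let $C_w$ be the product obtained from $w$ by replacing $f$ with $C$ and $b$ with $C^T$. If $C$ is an adjacency matrix, then $(C_w)_{ij}$ counts the walks from $i$ to $j$ with *pattern* $w$. Let $w^*$ be $w$ reversed and with its two letters exchanged, so that $C_{w^*}=C_w^T$. A *factor* of a word is a block of consecutive letters.

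The iterate $Z_k$ is a positive multiple of $\sum_{|w|=k}B_wZ_0A_w^T$. Writing $\overline{\rm cone}$ for the closed convex cone generated by a set, we obtain, for every vector $x>0$,
$$
\text{each column of } Z_{even}(x\mathbf 1^T)\text{ lies in }\overline{\rm cone}\,\{B_wx:\ |w|\ge1\}. \tag{2}
$$

A *walk function* is a function $\varphi(w)=\alpha^TC_w\beta$, where $C,\alpha,\beta$ have integer entries of either sign. Integer constants are walk functions. So are sums and products of walk functions, since $(C\oplus C')_w=C_w\oplus C'_w$ and $(C\otimes C')_w=C_w\otimes C'_w$.

We shall combine this with Matiyasevich's theorem [10], as is classical for rational series [13]. That theorem gives, for every recursively enumerable set $Q\subseteq\mathbb N^d$, an integer polynomial $D$ in $m\ge d$ variables such that
$$
Q=\{\bar x:\ x\in\mathbb N^m,\ D(x)=0\},\qquad\text{where }\bar x=(x_1,\dots,x_d).
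$$
The polynomial can be computed from a machine that enumerates $Q$.

The next theorem provides walk functions that play the role of the variables. Its proof replaces labeled edges with oriented paths, a standard device in the theory of graph homomorphisms [7].

**Theorem 1.** *For every $m\ge1$ one can construct connected graphs $\Gamma_1,\dots,\Gamma_m$, each with an initial and a final vertex, and words $w_x$ for $x\in\mathbb N^m$, with the following properties. Let $g_i(w)$ count the walks with pattern $w$ from the initial to the final vertex of $\Gamma_i$.*

1. *The word $w_x$ begins and ends with $f$ and has no factor $bb$.*
2. *We have $g_i(w_x)=x_i$, and no walk with pattern $w_xf$ leaves the initial vertex.*
3. *If $w$ is a factor of a power of $w_x$, then $g_i(w^*)=0$, and $g_i(w)=0$ unless $w=w_x$.*

*Proof.* The *height* of a word is its number of $f$'s minus its number of $b$'s. Put $h=2m+4$ and
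$$
\pi_j=f^{\,j+2}\,b\,f^{\,h-j-1}\quad(0\le j\le m+1),\qquad w_x=\pi_0\,\pi_1^{x_1}\cdots\pi_m^{x_m}\,\pi_{m+1}.
$$
Property 1 is clear. Each $\pi_j$ has height $h$, and its non-empty proper prefixes have heights between $1$ and $h-1$.

Consider the automaton with initial state 1, final state 4 and transitions
$$
1\xrightarrow{\ 0\ }2\xrightarrow{\ i\ }3\xrightarrow{\,m+1\,}4,
$$
together with loops labeled $1,\dots,m$ at both states 2 and 3. We obtain $\Gamma_i$ by replacing each transition of label $j$ with a path of pattern $\pi_j$ through new vertices. Heights give every vertex a level modulo $h$. Each edge raises the level by one, and the states are exactly the vertices of level $0$.

A walk with pattern $\pi_j$ from a state enters one of these paths, of label $j'$ say. It meets no state before its last step, which is forward, and so it ends at the far end of the path. It must therefore cross the reversed edge, reading $b$ at level $j'+2$. Hence $j'=j$, and by its length the walk is the path itself. Walks from a state whose patterns are products of the $\pi_j$ thus correspond one-to-one to runs of the automaton. Property 2 follows, since a run on $w_x$ can end only in state 4, which has no outgoing edge.

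Now take any walk from state 1 to state 4. It crosses every edge of the paths labeled $0$ and $m+1$. Its pattern therefore contains $ff$, read on first reaching distance two from state 1. It also contains a $b$ read at level $2$ and a $b$ read at level $m+3$, and its height is divisible by $h$.

Let $w$ be a factor of $w_x^k$. Since $w^*$ has no factor $ff$, we have $g_i(w^*)=0$. Suppose that $g_i(w)\ne0$, and let $\delta$ be the height of the part of $w_x^k$ that precedes $w$. Every $b$ in $w_x^k$ follows a prefix whose height is congruent to one of $2,\dots,m+3$. So both $\delta$ and $\delta+m+1$ are congruent to elements of $\{0,\dots,m+1\}$ modulo $2m+4$, which forces $\delta\equiv0$. The factor $w$ then consists of whole blocks $\pi_j$, and the automaton accepts their labels. Hence $w=w_x$. ∎

## 3. The score cone of a graph

Let $G_B$ be connected and non-bipartite, with $n$ vertices. Then $B+B^T$ is primitive. Its Perron root $\lambda$ is simple, exceeds all other eigenvalues in magnitude, and has a positive unit eigenvector $p$. We define the *score cone* by
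$$
K(B)=\overline{\rm cone}\,\{B_wp:\ w\text{ a word}\}.
$$
Since $\lambda B_wp=B_{wf}p+B_{wb}p$, any finite non-negative combination of these generators can be rewritten with words of one common length, as large as we please.

**Theorem 2.** *Let $G_B$ be connected and non-bipartite. Then $K(B)$ is the closure of the set of positive multiples of the stable score vectors of $G_B$. Structure graphs without loops or multiple edges suffice. Moreover, $K(B)$ is the smallest non-zero closed convex cone in $\mathbb R^n_+$ that is invariant under $B$ and $B^T$.*

*Proof.* The cone $K(B)$ is invariant. Any non-zero closed convex invariant cone in $\mathbb R^n_+$ contains $p$, by the power method for $B+B^T$, and hence contains $K(B)$. Stable score vectors lie in $K(B)$ by (2) with $x=p$.

It remains to approximate the direction of a non-zero vector $\sum_{|w|=\ell}c_wB_wp$ with $c_w\in\mathbb N$ and $\ell\ge2$. Take the complete directed graph on $N$ vertices, one of which is called $0$. Add a vertex $j$ and, for each $w$, add $c_w$ paths with pattern $w$ from $j$ to $0$ through new vertices. This is $G_A$.

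Write $M=M_0+M_1$, where $M_0$ comes from the complete graph and $M_1$ from the paths. The norm of $M_1$ does not depend on $N$. The matrix $M_0$ has the simple eigenvalue $(N-1)\lambda$, which exceeds all its other eigenvalues in magnitude by at least $cN$, for some $c>0$ and all large $N$. Its unit eigenvector has columns $p/\sqrt N$ on the complete graph and zero columns elsewhere.

For large $N$, the symmetric matrix $M$ therefore has a simple eigenvalue $\rho=N\lambda+O(1)$ that is strictly dominant in magnitude. So $\mathbf S$ is its eigenvector, and all non-zero columns $\mathbf s_i$ of $\mathbf S$ are stable. The equation $(\rho I-M_0)\,{\rm vec}\,\mathbf S=M_1\,{\rm vec}\,\mathbf S$ shows that $\mathbf S$ is within $O(1/N)$ of the eigenvector of $M_0$. Thus $\sqrt N\,\mathbf s_0\to p$.

The columns satisfy $\rho\,\mathbf s_i=\sum_k(A_{ik}B+A_{ki}B^T)\mathbf s_k$. Iterating this equation outside the complete graph expresses $\mathbf s_j$ as the sum of $\rho^{-|w|}B_w\mathbf s_0$ over all walks from $j$ that stop on first reaching $0$, where $w$ is the pattern of the walk. The expansion converges for large $N$, because the degrees outside the complete graph are bounded. The shortest such walks are the added paths. Hence
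$$
\sqrt N\rho^\ell\,\mathbf s_j=\sum_{|w|=\ell}c_wB_w\sqrt N\,\mathbf s_0+O(1/\rho)\ \longrightarrow\ \sum_{|w|=\ell}c_wB_wp. \qquad ∎
$$

In example (1), the matrices $B$ and $B^T$ act on the ratio $t=s_1/s_2$ by $t\mapsto(2t+2)/3$ and $t\mapsto2t/(2t+3)$. Both maps preserve $[0,2]$, and their iterates tend to $2$ and to $0$ respectively. So $K(B)=\{s:0\le s_1\le2s_2\}$. This cone contains $\mathbf 1$, and so by (2) it contains all score vectors, stable or not.

Bipartite graphs have to be excluded. If $G_B$ is a single edge, the two rows of the even iterates evolve independently apart from normalization, and the stable score vectors give just the two coordinate axes.

The next theorem concerns the *self-similarity matrix*, obtained for $G_A=G_B$. Every linear relation among its rows holds for all stable scores. In particular, two vertices with equal rows are always tied.

**Theorem 3.** *Let $G_B$ be connected and non-bipartite, with self-similarity matrix $\mathbf S$. Then $K(B)$ lies in the column space of $\mathbf S$. If the non-zero columns of $\mathbf S$ are stable, this space is the span of $K(B)$.*

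*Proof.* The matrix $\mathbf S$ is positive semi-definite [2, Section 5] and satisfies $\rho^2\mathbf S=\sum_{|w|=2}B_w\mathbf SB_w^T$. If $\mathbf Sy=0$, then $y^TB_w\mathbf SB_w^Ty=0$, and so $\mathbf SB_w^Ty=0$, for each $w$ of length two. The column space is therefore invariant under $B_w$ for all $w$ of even length. It contains a non-zero non-negative vector, and hence contains $p$ by the power method for $(B+B^T)^2$. It thus contains $K(B)$. The second statement follows from Theorem 2. ∎

The spaces ${\rm span}\{B_wp:|w|\le k\}$ grow strictly until they become stationary, so words of length less than $n$ already span $K(B)$. The entries of $p$ are real algebraic numbers, with which one can compute exactly [14]. One can therefore decide whether two vertices are tied in all stable score vectors.

## 4. Prescribing the scores of a set of vertices

For a list $U$ of $d$ distinct vertices, let $s_U\in\mathbb R^d$ be the corresponding part of a vector $s$. Let $K_U(B)$ be the closure of $\{s_U:s\in K(B)\}$. We first show how to prescribe this cone by a polynomial equation.

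**Theorem 4.** *Let $D$ be an integer polynomial in $m\ge d$ variables, and let*
$$
K=\overline{\rm cone}\,\{\bar x:\ x\in\mathbb N^m,\ D(x)=0\}.
$$
*Let $q$ be a positive integer vector with $q+[0,1]^d\subseteq K$. From $D$ and $q$ one can construct a connected non-bipartite graph $G_B$, without loops or multiple edges, and a list $U$ such that $K_U(B)=K$. In addition, $s_U\in K$ for every score vector $s$, stable or not.*

The graph is made of $d+1$ nearly identical cells. Each time a word spells out a vector $x$, cell $0$ passes a multiple of $\bar x$ to the other cells. If $D(x)\neq0$, cell $0$ also gains enough to keep the scores of $U$ inside $K$. Crossing a connection backward only benefits cell $0$, which does no harm. Repeating one solution many times makes it dominate; amplification by repetition is also used in [5, 6].

*Proof.* By (2) and Theorem 2, it suffices to obtain the following two properties.

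- **(P1)** $(B_w\mathbf 1)_U\in K$ for every non-empty word $w$.
- **(P2)** If $x\in\mathbb N^m$ and $D(x)=0$, then $\bar x$ is a limit of positive multiples of vectors $(B_wp)_U$.

*Step 1: an auxiliary cone.* With the functions of Theorem 1, put
$$
\varphi_0=(g_1+\dots+g_d)\,D(g_1,\dots,g_m)^2,\qquad \varphi_k=g_k\quad(1\le k\le d),
$$
and $\varphi=(\varphi_0,\dots,\varphi_d)^T$. Write $\varphi_k(w)=\alpha_k^T(C_k)_w\beta_k$. For $k\ge1$ we take for $C_k$ the adjacency matrix of $\Gamma_k$, and for $\alpha_k,\beta_k$ coordinate vectors. Negative entries occur only for $k=0$.

Let $\Phi=[\,q\ \ I_d\,]$, with columns numbered from $0$, and let
$$
K'=\{z\in\mathbb R^{d+1}_+:\ \Phi z\in K\}.
$$
We claim that
$$
e_0,\quad \mathbf 1,\quad \varphi(w),\quad \Phi^Ty\ \in K'\qquad\text{for all words $w$ and all } y\in K\cup\{\mathbf 1\}. \tag{3}
$$
All these vectors are non-negative. The images $\Phi e_0=q$, $\Phi\mathbf 1=q+\mathbf 1$ and $\Phi\Phi^Ty=y+(q^Ty)q$ lie in $K$. Finally, $\Phi\varphi(w)=\varphi_0(w)q+\bar x$, where $x=(g_1(w),\dots,g_m(w))$. If $\varphi_0(w)=0$, then $D(x)=0$ or $\bar x=0$, so $\bar x\in K$. Otherwise $\bar x/\varphi_0(w)\in[0,1]^d$. This proves (3).

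*Step 2: a graph with signed weights.* A *cell* consists of:

- a *core* vertex, with a loop of weight $L$;
- a *tail* vertex, with an edge of weight one to the core;
- for each $k=0,\dots,d$, an *outgoing copy* of the weighted graph $C_k$, to whose vertices the core points with weights $\alpha_k$;
- for each $k=0,\dots,d$, an *incoming copy* of $C_k$, whose vertices point to the core with weights $\beta_k$.

Its matrix is $T=Lee^T+E$, where $e$ is the coordinate vector of the core. Let $\gamma$ be the sum of the magnitudes of the entries of $E$, and set $L=6\gamma$.

Take cells numbered $0,\dots,d$. For each $k=0,\dots,d$, merge the outgoing copy of $C_k$ in cell $k$ with the incoming copy of $C_k$ in cell $0$. That is, replace them with one copy of $C_k$ that has both sets of attaching edges. Add $d$ vertices, forming $U$, whose edges to the $d+1$ tails are given by $\Phi$.

Let $N$ be a power of $4$ that is at least the number of vertices of a cell. Let $V_c$ consist of core $c$, the copies of $C_0$ attached to it, and enough new isolated vertices to make $|V_c|=N$. Call the matrix of the whole weighted graph $W$.

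*Step 3: removing the signs.* This is an orthogonal version of a device of Turakainen [15]. Let $H$ be a Sylvester–Hadamard matrix of order $N$: its entries are $\pm1$, $H^TH=NI$, and its first column is $\mathbf 1$. Let $P$ act as $H/\sqrt N$ on each $V_c$, with the core listed first, and as the identity elsewhere. Put
$$
B=N\,PWP^T,\qquad\text{so that}\qquad B_w=N^{|w|}PW_wP^T .
$$
On $V_c\times V_c$, the entries of $B$ are integers of size at least $L-\gamma>0$. In $W$, negative weights occur only inside the sets $V_c$. Only the core of $V_c$ has neighbors outside $V_c$, and these lie in no other $V_{c'}$. The remaining entries of $B$ are therefore non-negative integer multiples of $\sqrt N$, which is an integer. So $B$ is an adjacency matrix. Its graph is connected, and it is non-bipartite because it has loops.

*Step 4: one cell.* Put $\tau(w)=e^TT_we$, and let $\Lambda=\{\eta:\|\eta\|_2\le2e^T\eta\}$. For $\eta\in\Lambda$ and either letter $a$,
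$$
e^TT_a\eta\ge4\gamma\,e^T\eta,\qquad \|T_a\eta\|_2\le8\gamma\,e^T\eta .
$$
Hence $\Lambda$ is invariant under $T$ and $T^T$. It follows that $\tau(w)>0$, and that $T_we$ and $T_w^Te$ both have norm at most $2\tau(w)$. For every vector $\eta$ and all words we obtain
$$
|e^TT_w\eta|\le2\tau(w)\|\eta\|_2,\qquad \tau(w'ww'')\le4\|T\|_2^{|w|}\,\tau(w')\,\tau(w''). \tag{4}
$$

*Step 5: the coupled cells.* Fix a vector $\xi$. Let $z(w)$, $t(w)$ and $y(w)$ be the parts of $W_w\xi$ on the cores, on the tails and on $U$. Since $U$ is joined only to the tails,
$$
y(bw)=0,\quad y(f)=\Phi\,\xi_{\rm tails},\quad y(ffw)=\Phi z(w),\quad y(fbw)=\Phi\Phi^Ty(w). \tag{5}
$$
Let $\xi^c$ be the restriction of $\xi$ to cell $c$, where a merged copy stands for both copies that it replaces. Put $\sigma_c(w)=e^TT_w\xi^c$.

We identify a function of words with its formal series, for instance $z=\sum_wz(w)\,w$. Letters commute with coefficients but not with each other. We claim that
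$$
z=\sigma+\tau\psi,\qquad
\psi=\sum_w(fwf)\,\varphi(w)\,z_0+e_0\sum_w(bwb)\,\varphi(w^*)^Tz+bb\,\Phi^Ty. \tag{6}
$$

Indeed, the series $X=\sum_w(W_w\xi)\,w$ satisfies $X=\xi+fWX+bW^TX$. On the tails this reads $t=\xi_{\rm tails}+fz+b\,\Phi^Ty$. Put $\widehat C_k=\sum_w(C_k)_w\,w$. On a copy of $C_k$ that is outgoing for core $i$ and incoming for core $j$, the equation gives
$$
X_{\rm copy}=\widehat C_k\,(\xi_{\rm copy}+b\,\alpha_kz_i+f\beta_kz_j).
$$
For an unmerged copy, one of the last two terms is absent. The copy contributes $f\alpha_k^TX_{\rm copy}$ to the equation of core $i$, and $b\,\beta_k^TX_{\rm copy}$ to that of core $j$. The tail contributes $b\,t_c$ to the equation of core $c$. Substituting, we find
$$
z_c=\omega_c+\kappa z_c+\psi_c,\qquad
\kappa=L(f+b)+bf+\sum_k\big(f\,\alpha_k^T\widehat C_k\alpha_k\,b+b\,\beta_k^T\widehat C_k\beta_k\,f\big).
$$
Here $\omega_c$ collects the terms that contain $\xi^c$ explicitly, and $\psi$ collects exactly the terms created by the mergers and by $U$. An isolated cell obeys the same equation without $\psi_c$, so $(1-\kappa)^{-1}\omega_c=\sigma_c$. Starting an isolated cell from $e$ gives $(1-\kappa)^{-1}=\tau$. This proves (6).

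*Step 6: proof of (P1).* Take $\xi=P^T\mathbf 1$. This vector equals $\sqrt N$ on the cores, $0$ on the rest of the sets $V_c$, and $1$ elsewhere. All its restrictions $\xi^c$ are equal. They lie in $\Lambda$, since their squared norm is at most $2N$. Thus $\sigma(w)$ is always a non-negative multiple of $\mathbf 1$. Also $y(w)=\mathbf 1$ for the empty word.

We show by induction on $|w|$ that $z(w)\in K'$, and that $y(w)\in K$ if $w$ is non-empty. By (6) and the induction hypothesis, $z(w)$ is a non-negative combination of $\mathbf 1$, $e_0$, vectors $\varphi(w')$, and vectors $\Phi^Ty(w')$ with $|w'|<|w|$. All of these lie in $K'$ by (3). The statement on $y(w)$ follows from (5) and (3). Since $(B_w\mathbf 1)_U=N^{|w|}y(w)$, we have (P1).

*Step 7: proof of (P2).* Let $D(x)=0$, and let $w$ be a factor of a power of $w_x$. By Theorem 1, the word $w$ has no factor $bb$, we have $\varphi(w^*)=0$, and $\varphi(w)=0$ unless $w=w_x$. Moreover $\varphi(w_x)=(0,\bar x)$. For every $\xi$ and every such $w$, equation (6) therefore reduces to
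$$
z(w)=\sigma(w)+\theta(w)\begin{bmatrix}0\\ \bar x\end{bmatrix},\qquad
\theta(w)=\sum_{w=w'(fw_xf)w''}\tau(w')\,z_0(w''). \tag{7}
$$

First let $\xi$ be the coordinate vector of core $0$, and put $a=P\xi\ge0$. Then (7) gives $z_0(w)=\tau(w)$, that is, $a^TB_wa=N^{|w|}\tau(w)$.

Now let $\xi=P^Tp$, and choose $\varepsilon>0$ with $p\ge\varepsilon a$. Since $B$ is non-negative, all factors $w$ of powers of $w_x$ satisfy
$$
z_0(w)=N^{-|w|}a^TB_wp\ \ge\ \varepsilon\,\tau(w).
$$
The word $fw_xf$ occurs at least $k-2$ times in $w_x^k$. So (4) gives
$$
\theta(w_x^k)\ge\frac{(k-2)\,\varepsilon}{4\|T\|_2^{|w_x|+2}}\ \tau(w_x^k),\qquad
|\sigma_c(w_x^k)|\le2\|\xi^c\|_2\ \tau(w_x^k).
$$
Hence $z(w_x^k)/\theta(w_x^k)\to(0,\bar x)$ as $k\to\infty$. By (5), $y(ffw_x^k)/\theta(w_x^k)\to\bar x$. Since $(B_wp)_U=N^{|w|}y(w)$, we have (P2).

*Step 8: removing loops and multiple edges.* Choose an odd number $\nu$ larger than every entry of $B$. Replace each vertex $i$ with vertices $(i,r)$, $r\in\mathbb Z/\nu\mathbb Z$. Draw an edge from $(i,r)$ to $(j,r+l)$ for $1\le l\le B_{ij}$. The new graph has no loops or multiple edges. The copies of a vertex that had a loop lie on one odd cycle, so the graph is connected and non-bipartite.

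On vectors that do not depend on $r$, the new adjacency matrix and its transpose act as $B$ and $B^T$. In particular, the new Perron vector is a multiple of the lift of $p$. Properties (P1) and (P2) thus hold for the vertices $(i,0)$ with $i\in U$. ∎

We can now say exactly which cones with non-empty interior occur.

**Theorem 5.** *Let $K\subseteq\mathbb R^d_+$ be a closed cone with non-empty interior. The following are equivalent.*

1. *$K=K_U(B)$ for some connected non-bipartite graph $G_B$ and some list $U$ of $d$ vertices.*
2. *$K$ is convex, and the set of integer points in its interior is recursively enumerable.*

*When these conditions hold, $G_B$ can be chosen without loops or multiple edges, and such that $s_U\in K$ for every score vector $s$.*

*Proof.* Assume 1. Then $K$ is the closure of the convex cone generated by the vectors $(B_wp)_U$, and a convex set has the same interior as its closure. By enclosing a point in a small simplex, we see that it is interior to $K$ if and only if it is interior to the cone generated by finitely many of these vectors. For a given integer point and a given finite set of words, this is a first-order statement about real algebraic numbers, and hence decidable [14]. Running through all integer points and all finite sets of words gives the enumeration.

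Assume 2, and let $Q$ be the set of interior integer points. Then $K=\overline{\rm cone}\,Q$, and Matiyasevich's theorem provides a polynomial $D$ for $Q$. A large multiple $q$ of a point of $Q$ is positive and satisfies $q+[0,1]^d\subseteq K$. Theorem 4 applies. ∎

## 5. Application to the ranking of two vertices

For two distinct vertices $u,v$ of a connected non-bipartite graph, define the *advantage* of $u$ over $v$ by
$$
r(u,v)=\inf\{t>0:\ s_u\le t\,s_v\text{ for all stable score vectors }s\},
$$
with $\inf\emptyset=\infty$. It measures how far the choice of a structure graph can favor $u$. In example (1), $r(1,2)=2$ and $r(2,1)=\infty$.

A real number is *left-computable* if the rationals below it form a recursively enumerable set. Such numbers include $\pi$, and also numbers that no algorithm can approximate to a prescribed accuracy.

**Theorem 6.** *The advantages that occur in connected non-bipartite graphs are exactly the positive left-computable reals and $\infty$.*

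*Proof.* By Theorem 2, $r(u,v)\ge p_u/p_v>0$. By the same theorem, a rational $t$ is less than $r(u,v)$ if and only if $(B_wp)_u>t\,(B_wp)_v$ for some $w$, and these $t$ can be enumerated. Conversely, let $r>0$ be left-computable, and apply Theorem 5 to $\{s:0\le s_1\le rs_2\}$. For $r=\infty$, apply it to $\mathbb R^2_+$. ∎

Whether $u$ can be ranked above $v$ cannot be decided, even if the margin is known to be large in either case.

**Theorem 7.** *Fix an integer $R\ge1$. No algorithm, given a connected non-bipartite graph without loops or multiple edges and two of its vertices $u,v$, distinguishes between the following cases:*

1. *every score vector, stable or not, satisfies $s_u\le s_v/R$;*
2. *$r(u,v)=\infty$.*

*Proof.* Given a Turing machine, let $Q$ be the set of $(x_1,x_2)\in\mathbb N^2$ such that $Rx_1\le x_2$ or the machine halts. Compute a polynomial $D$ for $Q$, and apply Theorem 4 with $q=(1,2R)^T$. If the machine does not halt, then $K=\{s\ge0:Rs_1\le s_2\}$ and we are in case 1. If it halts, then $K=\mathbb R^2_+$ and we are in case 2. ∎

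The similarity matrix of two given graphs can be computed exactly. So there is no computable bound, in terms of $G_B$, on the size of the smallest structure graph that ranks $u$ above $v$ when one exists.

For a positive adjacency matrix, the advantage can be approximated. The exact ranking question nevertheless remains undecidable.

**Theorem 8.** *Let $B$ be a positive integer matrix, and put*
$$
\Delta=\log\max_{i,j,k,l}\frac{B_{ik}B_{jl}}{B_{jk}B_{il}},\qquad r_k=\max_{|w|=k}\frac{(B_wp)_u}{(B_wp)_v}.
$$
*Then, for all $k\ge1$,*
$$
r_k\le r(u,v)\le r_k\exp\!\big(\Delta\tanh^{k-1}(\Delta/4)\big).
$$
*No algorithm decides, given such a matrix and $u,v$, whether some score vector has $s_u>s_v$. The same holds for stable score vectors.*

*Proof.* Consider the projective distance $\log\max_{i,j}(x_iy_j/x_jy_i)$ between positive vectors. By Birkhoff's theorem [1], each of $B$ and $B^T$ maps the positive vectors into a set of diameter at most $\Delta$, and contracts distances by the factor $\tanh(\Delta/4)$. If $|w|=k$, then $B_{ww'}p$ is therefore within $\Delta\tanh^{k-1}(\Delta/4)$ of $B_wp$, for every $w'$. The bounds follow from Theorem 2.

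For the second part, it is undecidable whether an integer polynomial $D(x_2,\dots,x_m)$ has a zero in $\mathbb N^{m-1}$ [10]. Given $D$, let
$$
\varphi(w)=g_1(w)\,\big(1-D(g_2(w),\dots,g_m(w))^2\big)=\alpha^TC_w\beta,
$$
where $C$ is a Kronecker product whose first factor is the adjacency matrix of $\Gamma_1$. By Theorem 1, $\alpha^TC_{w_xf}=0$ for every $x$.

We may assume that $\alpha=e_1$, at the price of multiplying each $\varphi(w)$ by a positive number. To see this, add coordinates on which $C$ and $\beta$ vanish and $\alpha$ equals $1$, until $\|\alpha\|_2$ is a positive integer. Then conjugate by a rational orthogonal matrix that takes $\alpha$ to $\|\alpha\|_2e_1$ (a reflection will do), and clear the denominators of $C$ and $\beta$. The identity $\alpha^TC_{w_xf}=0$ is preserved.

With an integer $L$ large enough to make all entries positive, put
$$
B=\begin{bmatrix}C&-C\\-C&C\end{bmatrix}+\begin{bmatrix}\beta\\-\beta\end{bmatrix}\mathbf 1^T+L\,\mathbf 1\mathbf 1^T .
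$$
Let $u$ and $v$ be the first vertices of the two halves. For a vector $\xi$, let $\delta(\xi)$ be its first half minus its second half. Then
$$
\delta(B\xi)=2C\delta(\xi)+2\beta\,\mathbf 1^T\xi,\qquad \delta(B^T\xi)=2C^T\delta(\xi),
$$
and so
$$
(B_w\xi)_u-(B_w\xi)_v=2^{|w|}e_1^TC_w\,\delta(\xi)+\sum_{w=w'fw''}2^{|w'|+1}\varphi(w')\,\mathbf 1^TB_{w''}\xi .
$$

If $D$ has no zero, then $\varphi\le0$. Taking $\xi=\mathbf 1$ and using (2), we get $s_u\le s_v$ for all score vectors.

If $D$ has a zero, complete it with $x_1=1$, and take $w=w_xf$ and $\xi=p$. The first term vanishes. By Theorem 1, the only non-zero term in the sum is that of $w'=w_x$, and it is positive. By Theorem 2, some stable score vector has $s_u>s_v$. ∎

## 6. Concluding remarks

In a connected non-bipartite graph, the freedom to choose the structure graph is described by one convex cone. Whether two vertices are tied throughout this cone is a question of linear algebra. Whether one of them always stays ahead is undecidable, and the full-dimensional projections of the cone obey no law other than convexity and enumerability.

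Theorem 5 leaves aside cones with empty interior. These are subject to further arithmetic conditions, since their span has a basis of algebraic vectors. We have also not described the unstable score vectors of a general graph.

The graphs of Section 4 are very large, and their degrees depend on the prescribed cone. Does Theorem 7 hold for graphs of bounded degree, or for planar graphs? One can also restrict the structure graph. Those used in Theorem 2 contain a large complete graph, whereas those used for ranking in [2, 11] are paths. We do not know which rankings can be reached with oriented paths alone.
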